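# When Does Concentrated Privacy Beat Pure Privacy? Heavy-Tailed Mean Estimation along Any Set of Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax Euclidean error of differentially private (DP) mean estimation when the $k$-th moment, $k\ge2$, is bounded along an arbitrary set of directions. The result extends to arbitrary families of quadratic forms, and it covers pure, concentrated and approximate DP. Each rate is an explicit maximum over subspaces. On a subspace of dimension $h$ and Dvoretzky dimension $\kappa$, the effective dimension is $\kappa$ without privacy, $h$ under pure DP, and $\sqrt{h\kappa}$ under concentrated or approximate DP. This answers a question of Kamath, Liu and Zhang, who asked which moment conditions separate pure DP from its relaxations. The separation is absent exactly when a copy of the all-directions problem is as hard as the whole problem.

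## 1 Introduction

Mean estimation is the basic step in many private algorithms for heavy-tailed data. In $\mathbb R^d$ there are many ways to say that the $k$-th moment is bounded, and the price of privacy depends on the choice. Write $\theta=1-1/k$. Three choices have been studied closely.

Barber and Duchi [BD14] bound the moment of the Euclidean norm. The error due to privacy is then about $(d/\varepsilon n)^\theta$ under pure DP and $(\sqrt d/\varepsilon n)^\theta$ under concentrated DP (CDP). Kamath, Singhal and Ullman [KSU20] bound the moment along every unit vector. The error is about $(d/\varepsilon n)^\theta$, and relaxing pure DP does not help [KMS22, Nar23]. Kamath, Liu and Zhang [KLZ22] bound the moment along the coordinate axes. They obtain $\sqrt d\,(d/\varepsilon n)^\theta$ under pure DP and $\sqrt d\,(\sqrt d/\varepsilon n)^\theta$ under CDP.

So the relaxation saves a factor $\sqrt d$ in sample size for one set of directions and nothing for another. Kamath, Liu and Zhang asked what decides whether such a separation occurs.

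### 1.1 Results

We answer this by finding the optimal rate for every set of directions. Let $\mathcal A$ be a compact set of matrices $0\preceq A\preceq I$ with no common kernel vector. The bound $A\preceq I$ only fixes the scale. Let $\mathcal P$ be the class of distributions whose mean satisfies $|\mu|\le R$, where $|\cdot|$ is the Euclidean norm, and for which
$$\mathbb E\big[\big((X-\mu)^\top A(X-\mu)\big)^{k/2}\big]\le1\qquad\text{for all }A\in\mathcal A .$$
A set of directions $V$ corresponds to $\mathcal A=\{vv^\top:v\in V\}$. The condition of [BD14] corresponds to $\mathcal A=\{I\}$.

For a subspace $H$ of dimension $h\ge1$, with standard Gaussian vector $g_H$, put
$$\omega^2=\mathbb E\max_{A\in\mathcal A}g_H^\top Ag_H,\qquad \beta^2=\max_{A\in\mathcal A}\mathbb E\,g_H^\top Ag_H,\qquad r=\frac{\sqrt h}{\omega},\qquad \kappa=\frac{\omega^2}{\beta^2}\in[1,h].$$
All of these depend on $H$. For a set of directions, $\kappa$ is the Dvoretzky dimension of the norm $\max_{v\in V}|\langle v,\cdot\rangle|$ on $H$.

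**Theorem 1.1** (see Theorems 5.1, 5.2, 6.1 and 6.2). *Fix $k\ge2$, and let $\varepsilon\le1$ and $R\ge1$. The smallest error achievable on $\mathcal P$ with probability $0.9$ from $n$ samples is as follows.*

1. *Under $\varepsilon$-DP it is $\Theta(R)$ if $\varepsilon n\le d$. If $\varepsilon n\ge Cd\log(2R)$, it is*
$$\tilde\Theta\left(\min\left\{R,\ \max_H\ r\left[\sqrt{\frac\kappa n}+\Big(\frac h{\varepsilon n}\Big)^{\theta}\right]\right\}\right).$$
2. *Under $\varepsilon^2$-CDP it is $\Theta(R)$ if $\varepsilon n\le\sqrt d$. If $\varepsilon n\ge C\sqrt d\log(2R)\log(2n)$, it is*
$$\tilde\Theta\left(\min\left\{R,\ \max_H\ r\left[\sqrt{\frac\kappa n}+\Big(\frac{\sqrt{h\kappa}}{\varepsilon n}\Big)^{\theta}+\frac{\sqrt{h\kappa}}{\varepsilon n}\right]\right\}\right).$$
3. *Under $(\varepsilon,\delta)$-DP with $0<\delta\le\varepsilon/\sqrt d$, the formula in part 2 holds whenever $\varepsilon n\ge C\log(2/\delta)\log(2n)$, even for $R=\infty$.*

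The upper bounds hide powers of $\log(2dn)$, together with $\log(2R)$ in part 2 and $\log(2/\delta)$ in part 3. The lower bounds lose only a factor $O(\sqrt k)$. No hidden factor depends on $\mathcal A$.

When $\varepsilon n\ge d$, the two privacy terms are of order $\Gamma_{\rm pure}(\varepsilon n)^{-\theta}$ and $\Gamma_{\rm cdp}(\varepsilon n)^{-\theta}$, where
$$\Gamma_{\rm pure}=\max_H r\,h^\theta,\qquad \Gamma_{\rm cdp}=\max_H r\,(h\kappa)^{\theta/2}.$$
The gap between the sample sizes that they require is $(\Gamma_{\rm pure}/\Gamma_{\rm cdp})^{1/\theta}\in[1,\sqrt d]$.

On each subspace $H$, the class $\mathcal P$ contains the all-directions class of [KSU20] at scale $1/\beta$. The privacy term of that subproblem is $\beta^{-1}(h/\varepsilon n)^\theta$ under all three notions. Let $\Gamma_{\rm all}=\max_Hh^\theta/\beta$ measure the hardest such subproblem.

**Corollary 1.2** (Separation criterion).
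$$\Big(\frac{\Gamma_{\rm pure}}{\Gamma_{\rm all}}\Big)^{\theta}\le\frac{\Gamma_{\rm pure}}{\Gamma_{\rm cdp}}\le\frac{\Gamma_{\rm pure}}{\Gamma_{\rm all}}.$$
*Hence the pure and concentrated privacy terms agree up to polylogarithmic factors if and only if an all-directions subproblem attains the pure term up to such factors.*

For symmetric conditions the maximum over subspaces is explicit.

**Corollary 1.3.** *If $\mathcal A$ is invariant under conjugation by an irreducible group of orthogonal matrices, then all maxima in Theorem 1.1 are attained at $H=\mathbb R^d$. For such a set $V$ of unit vectors, the gap is $\sqrt d/w$, where $w^2=\mathbb E\max_{v\in V}\langle v,g\rangle^2$.*

The following table omits logarithmic factors.

| Moment bounded for | $r$ | $\kappa$ | Gap |
|---|---|---|---|
| the Euclidean norm [BD14] | $1$ | $1$ | $\sqrt d$ |
| coordinate axes [KLZ22] | $\sqrt d$ | $1$ | $\sqrt d$ |
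| $s$-sparse unit vectors | $\sqrt{d/s}$ | $s$ | $\sqrt{d/s}$ |
| unit rank-one $\sqrt d\times\sqrt d$ matrices | $d^{1/4}$ | $\sqrt d$ | $d^{1/4}$ |
| $\{\pm d^{-1/2}\}^d$ | $1$ | $d$ | $1$ |
| all unit vectors [KSU20] | $1$ | $d$ | $1$ |

To our knowledge, matching bounds were previously known only for particular families. Recent work treats norm and all-directions moments under user-level privacy [Low26b], and convex optimization under norm moments [ALT24, Low26a]. For sub-Gaussian data with known covariance $\Sigma$, [DJY+24] obtain a privacy term $\operatorname{tr}(\Sigma^{1/2})/\varepsilon n$, which corresponds to the last term in part 2.

There is also a geometric theory for data confined to a known bounded set [HT10, NTZ13, Nik15, BBNS19, LT24]. It does not directly apply here, because a moment condition restricts the distribution and not the individual samples. Under the all-directions condition, a typical sample can lie $\sqrt d$ times farther from the mean than any one direction suggests.

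Our results concern statistical rates for Euclidean error. We make no claim about running time, and we have not optimized the logarithmic factors.

### 1.2 Techniques

The lower bounds restrict the problem to a subspace. There we use the rare-outlier packing of [BD14], and a fingerprinting argument [BUV14, CWZ23] on a mixture of a point mass and a Gaussian, as in [Nar23]. The main work is to show that no other instance is harder.

Clipping and adding noise is not enough. For the directions $\{\pm d^{-1/2}\}^d$, Euclidean clipping with spherical noise loses a factor $d^{1/(2k)}$. Our CDP estimator splits the data into shells, adds Gaussian noise to the mean of each shell, and denoises each result using the moment condition.

One noise covariance must then work for every possible mean. The denoising error need not be convex in the inverse of that covariance, so the convex programs of [Nik15] are not available. We proceed in three steps.

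1. Against one Gaussian prior on the mean, the choice of noise is a convex problem. As in optimal experimental design [KW60], its optimality conditions exhibit a hard instance, which here is a subspace.
2. The admissible prior covariances do not form a convex set. Their square roots, taken in the geometry of the noise, do. A fixed-point argument uses this to find one noise covariance that works against all Gaussian priors.
3. Pisier's $K$-convexity bound turns this guarantee into a deterministic inequality between norms.

Gaussian priors and linear estimators are known to be nearly minimax for special parameter sets [DLM90, JN18]. Our inequality holds for every symmetric convex body, and the resulting estimator is nonlinear. Step 3 also gives covering estimates, from which we obtain the pure DP estimator.

## 2 Preliminaries

Throughout, $C$ and $c$ are positive universal constants, $g\sim\mathcal N(0,I)$, and $\Pi_H$ is the orthogonal projection onto $H$. We write $N=\varepsilon n$ and $L=2\log_2(2d)$.

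### 2.1 Privacy Preliminaries

**Definition 2.1** ([DMNS06, BS16]). Let $M$ and $M'$ be the outputs of an algorithm on any two datasets that differ in one record. The algorithm is $(\varepsilon,\delta)$-DP if always $\Pr[M\in S]\le e^\varepsilon\Pr[M'\in S]+\delta$. It is $\varepsilon$-DP, or pure, if this holds with $\delta=0$. It is $\rho$-CDP if the Rényi divergences satisfy $D_a(M\|M')\le\rho a$ for all $a>1$.

We use the following standard facts [BS16, MT07].

- Privacy parameters add under adaptive composition, and $\rho$-CDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.
- Adding $g$ to a statistic of Euclidean sensitivity $s$ is $s^2/2$-CDP.
- If two datasets differ in $t$ records, the KL divergence between the outputs is at most $\varepsilon t$ under $\varepsilon$-DP and $\varepsilon^2t^2$ under $\varepsilon^2$-CDP.
- Given a score of sensitivity $s$ on a finite set $\mathcal N$, the $\varepsilon$-DP exponential mechanism exceeds the minimum score by at most $2s(1+\ln|\mathcal N|)/\varepsilon$ in expectation.

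### 2.2 Problem Setup

Since $k\ge2$, replacing $\mathcal A$ by its convex hull changes none of $\mathcal P$, $\omega$ and $\beta$. We therefore assume that $\mathcal A$ is convex. Define the norm
$$\|x\|=\max_{A\in\mathcal A}\sqrt{x^\top Ax}\le|x|.$$
Let $\|\cdot\|_*$ be its dual, $K$ its unit ball, and $\Delta=\max_{x\in K}|x|$. For a matrix $M$, let $\ell(M)=(\mathbb E\|Mg\|^2)^{1/2}$. Then $\omega=\ell(\Pi_H)$ and $\beta^2=\max_A\operatorname{tr}(A\Pi_H)$. The coefficients in Theorem 1.1 are
$$\Gamma_{\rm stat}=\max_H\frac{\sqrt h}\beta,\quad \Gamma_{\rm pure}=\max_H\frac{h^{1/2+\theta}}\omega,\quad \Gamma_{\rm cdp}=\max_H\frac{h^{(1+\theta)/2}}{\omega^{1-\theta}\beta^\theta},\quad \Gamma_{\rm lin}=\max_H\frac h\beta .$$
Let $\mathcal Q$ be the *uncentered* class, defined by $\mathbb E(X^\top AX)^{k/2}\le1$ for all $A\in\mathcal A$.

**Lemma 2.2.**

*(a) Every nonzero $S\succeq0$ has an eigenvalue $s>0$ and a subspace $H$ with $S\succeq s\Pi_H$, $S^2\succeq s^2\Pi_H$ and $sh\ge\operatorname{tr}(S)/L$.*

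*(b) For unit $u\in H$ we have $\|u\|\le\beta\le\omega\le\sqrt h\,\beta$. Each of the four coefficients is at least $\Delta$, and $\Gamma_{\rm lin}\le d\Delta$.*

*(c) Some positive definite $J_*\in\mathcal A$ has $\operatorname{tr}J_*^{-1}\le L^2\Gamma_{\rm lin}^2$.*

*(d) If the law of $X$ is in $\mathcal Q$, then $\mathbb E|X|^2\le L\Gamma_{\rm stat}^2$ and $\mathbb E|\langle v,X\rangle|^k\le\|v\|_*^k$. If also $\Pr[E]\le q$, then*
$$\|\mathbb E[X1_E]\|\le q^\theta,\qquad \mathbb E[\langle v,X\rangle^21_E]\le q^{1-2/k}\|v\|_*^2 .$$

Appendix A states the published inequalities that we use. All proofs are in Appendix B.

## 3 A Framework for Choosing the Noise

For $J\in\mathcal A$, the quantity $|J^{1/2}X|$ has a bounded $k$-th moment. We may therefore truncate in this norm and add noise with covariance proportional to $J^{-1}$. We choose $J$ from
$$\mathcal J=\{(J_*+A)/2:A\in\mathcal A\}\subseteq\mathcal A .$$
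By Lemma 2.2,
$$\operatorname{tr}J^{-1}\le2L^2d^2\Delta^2\qquad\text{for all }J\in\mathcal J.\tag{1}$$

The first lemma turns a statement about Gaussian vectors into a statement about all vectors.

**Lemma 3.1.** *Let $J\succ0$ and $\eta,\lambda>0$. Suppose that*
$$\operatorname{tr}(J^{-1}U)\le\eta+\lambda\,\ell(J^{-1/2}U)\qquad\text{for all }0\preceq U\preceq I .$$
*Then there is a seminorm $p$ with $\mathbb E\,p(g)^2\le1$ such that, for all $x$,*
$$|x|\le \frac{CL\lambda}{\sqrt\eta}\|x\|+2\sqrt\eta\;p(J^{1/2}x).$$

The second lemma treats a single prior. For $S\succeq0$, define
$$F_i(S,J)=S^{1/2}\big(I+4^iS^{1/2}JS^{1/2}\big)^{-1}S^{1/2},\qquad \Psi(S,J)=\sum_{i=0}^{\lceil2\log_2d\rceil}2^i\operatorname{tr}F_i(S,J).$$
For invertible $S$ we have $F_i=(S^{-1}+4^iJ)^{-1}$. This is the posterior covariance for the prior $\mathcal N(0,S)$ and the noise $\mathcal N(0,4^{-i}J^{-1})$. The function $\Psi$ is continuous, and it is convex in $J$.

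**Lemma 3.2.** *For every $S\succeq0$, we have $\min_{J\in\mathcal J}\Psi(S,J)\le2L^4\,\Gamma_{\rm cdp}^2\,\ell(S^{1/2})^{2/k}$.*

A fixed-point argument combines the two lemmas into our main geometric result.

**Theorem 3.3.** *For every $\sigma\in(0,1]$ there are $J\in\mathcal J$ and a seminorm $p$ with $\mathbb E\,p(g)^2\le1$ such that, for all $x$,*
$$|x|\le CL^3\,\Gamma_{\rm cdp}\,\sigma^\theta\Big(\|x\|+\frac{p(J^{1/2}x)}{\sigma}\Big).$$

In particular, any $x\in K$ can be recovered from $J^{1/2}x+\sigma g$ with error $\tilde O(\Gamma_{\rm cdp}\sigma^\theta)$. For pure DP we use the following consequence of Lemma 3.1.

**Lemma 3.4.** *For real $j\ge1$, the set $K$ is covered by $\exp(CLj\log(2j))$ Euclidean balls of radius $CL^{3/2}\Gamma_{\rm pure}\,j^{-\theta}$.*

## 4 Mean Estimation Oracles

This section gives estimators for the uncentered class $\mathcal Q$.

**Algorithm 1 (CDP oracle).**

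1. Let $m=\lceil\log_2(2d)\rceil$. For $l=1,\dots,m$, set $\sigma_l=2^{-lk}$ and $\tau_l=2^{-l}N^{1/k}$. Take $J_l,p_l$ from Theorem 3.3 with $\sigma=\sigma_l$. Let $\bar J=\frac1m\sum_lJ_l$.
2. Let $E_0=\{x:|\bar J^{1/2}x|\le\tau_m\}$ and $E_l=\{x:\tau_l<|\bar J^{1/2}x|\le2\tau_l\}$. Let $\bar X_l=\frac1n\sum_iX_i1\{X_i\in E_l\}$.
3. With independent standard Gaussian vectors $g_l$, compute
$$\hat\mu_0=\bar X_0+\frac{2\tau_m}N\bar J^{-1/2}g_0,\qquad Y_l=J_l^{1/2}\bar X_l+\frac{4\sqrt m\,\tau_l}Ng_l\quad(l\ge1).$$
4. For $l\ge1$, let $\hat\mu_l$ minimize $\|x\|+p_l(Y_l-J_l^{1/2}x)/\sigma_l$. Output $\hat\mu=\sum_{l=0}^m\hat\mu_l$.

**Theorem 4.1.** *Algorithm 1 is $\varepsilon^2$-CDP. On $\mathcal Q$, for every $n$ and $\varepsilon\le1$,*
$$\big(\mathbb E|\hat\mu-\mu|^2\big)^{1/2}\le C\Big(\frac{L\,\Gamma_{\rm stat}}{\sqrt n}+\frac{L^5\,\Gamma_{\rm cdp}}{N^\theta}\Big).$$

The pure DP oracle first learns the mean along directions with small moments, and then enlarges the set of directions in rounds. It takes an accuracy parameter $\alpha^*$, which is fixed in the proof.

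**Algorithm 2 (pure DP oracle).** Let $\alpha=\Gamma_{\rm pure}N^{-\theta}$, $T=\lceil\theta\log_2N\rceil$ and $y_0=0$. Put $a_i=2^i\alpha$ and $W_i=\{v:|v|\le1,\ \|v\|_*\le a_i\}$. For $i=1,\dots,T$:

1. For $v\in W_i$, let $\hat m_i(v)$ be the sample mean of $\langle v,X\rangle$ after clipping each value to $[-c_i,c_i]$, where $c_i=2^{i/\theta}\alpha$.
2. Let $\mathcal N_i$ be a smallest Euclidean $a_{i-1}/(2T)$-net of $K$.
3. Choose $y_i\in y_{i-1}+(\alpha^*/a_{i-1})\mathcal N_i$ by the $(\varepsilon/T)$-DP exponential mechanism with score $\max_{v\in W_i}\big(\langle v,y\rangle-\hat m_i(v)\big)$.

Output $y_T$.

**Theorem 4.2.** *For $N\ge2$, Algorithm 2 is $\varepsilon$-DP. On $\mathcal Q$, with probability at least $0.98$, its error is $\tilde O(\Gamma_{\rm stat}/\sqrt n+\Gamma_{\rm pure}N^{-\theta})$.*

## 5 Algorithms for Bounded Central Moments

### 5.1 Concentrated and Approximate DP

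The usual reduction to the uncentered case first locates the mean in the norm $\|\cdot\|$. This can require $N\gtrsim d$. We avoid it by writing the mean as a sum of two means. One belongs to a multiple of a distribution in $\mathcal Q$, and the other to a distribution concentrated on an ellipsoid.

**Theorem 5.1.** *There is an $\varepsilon^2$-CDP estimator for $N\ge C\sqrt d\log(2R)\log(2n)$, and an $(\varepsilon,\delta)$-DP estimator for $N\ge C\log(2/\delta)\log(2n)$, whose error on $\mathcal P$ is, with probability at least $0.9$,*
$$\tilde O\Big(\frac{\Gamma_{\rm stat}}{\sqrt n}+\frac{\Gamma_{\rm cdp}}{N^\theta}+\frac{\Gamma_{\rm lin}}N\Big).$$
*The second estimator and its guarantee do not depend on $R$.*

### 5.2 Pure DP

Here $N\gtrsim d$ is necessary, so the usual reduction suffices.

**Theorem 5.2.** *For $N\ge Cd\log(2R)$, there is an $\varepsilon$-DP estimator whose error on $\mathcal P$ is $\tilde O(\Gamma_{\rm stat}/\sqrt n+\Gamma_{\rm pure}N^{-\theta})$ with probability at least $0.9$.*

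The constant estimator $0$ has error at most $R$. Together with these two theorems, this gives the upper bounds in Theorem 1.1.

## 6 Lower Bounds

Fix any subspace $H$. Suppose that an estimator has error at most $\alpha$ with probability at least $0.9$ on every distribution in $\mathcal P$. The following bounds hold for every $n$, and they complete Theorem 1.1.

**Theorem 6.1.** *We have $\alpha\ge c\min\{R,\ r\sqrt{\kappa/(kn)}\}$. If the estimator is $\varepsilon^2$-CDP, or $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon/\sqrt d$, then also*
$$\alpha\ge c\min\Big\{R,\ \frac r{\sqrt k}\Big[\Big(\frac{\sqrt{h\kappa}}N\Big)^\theta+\frac{\sqrt{h\kappa}}N\Big]\Big\}.$$

**Theorem 6.2.** *If the estimator is $\varepsilon$-DP, then $\alpha\ge c\min\{R,\ r\min(1,h/N)^\theta\}$. Moreover, $\alpha\ge cR$ if it is $\varepsilon$-DP and $N\le d$, or if it is $\varepsilon^2$-CDP and $N\le\sqrt d$.*

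## A Useful Inequalities

Below, $p$ is any seminorm on $\mathbb R^d$.

**Fact A.1** (Jensen's inequality). If $MM^\top\preceq M'M'^\top$, then $\mathbb E\,p(Mg)^2\le\mathbb E\,p(M'g)^2$.

**Fact A.2** ($K$-convexity; [Pis89, Chapters 2–3]). For any norm on $\mathbb R^d$, let $\ell^*(T)=\max\{\operatorname{tr}(T^\top M):\ell(M)\le1\}$. Then $(\mathbb E\|Tg\|_*^2)^{1/2}\le C\log(2d)\,\ell^*(T)$.

**Fact A.3** (Dual Sudakov inequality; [LT91, Chapter 3]). For $t>0$, the Euclidean unit ball can be covered by at most $2\exp(C\,\mathbb E\,p(g)^2/t^2)$ sets of $p$-diameter at most $t$.

**Fact A.4** (Symmetrization and contraction; [LT91, Chapters 4 and 6]). Let $Z_i$ be i.i.d. random vectors and $\gamma_i$ independent standard Gaussians. Then
$$\mathbb E\,p\Big(\sum_i(Z_i-\mathbb EZ_i)\Big)^2\le2\pi\,\mathbb E\,p\Big(\sum_i\gamma_iZ_i\Big)^2.$$
If $\varphi$ is $1$-Lipschitz and $\varphi(0)=0$, then
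$$\mathbb E\sup_{|v|\le1}\Big|\frac1n\sum_{i=1}^n\varphi(\langle v,Z_i\rangle)-\mathbb E\varphi(\langle v,Z_1\rangle)\Big|\le4\sqrt{\mathbb E|Z_1|^2/n}.$$

**Fact A.5** (Matrix Chernoff; [Tro15, Theorem 5.1.1]). For independent $d\times d$ matrices $0\preceq M_i\preceq bI$, we have $\mathbb E\lambda_{\max}(\sum M_i)\le2\lambda_{\max}(\sum\mathbb EM_i)+b\ln d$.

## B Omitted Proofs

### B.1 Proofs of Lemma 2.2 and the Corollaries

*Lemma 2.2(a).* Let $s_1\ge\dots\ge s_d$ be the eigenvalues. Since $\sum_{i\le d}1/i\le L$, some $h$ has $hs_h\ge\operatorname{tr}(S)/L$. Take the span of the top $h$ eigenvectors.

*(b).* For $x\in H$ we have $x^\top Ax\le\operatorname{tr}(A\Pi_H)|x|^2$. This gives the first and third inequalities, and the second is Jensen's inequality. On the line spanned by a unit vector $u$ we have $\omega=\beta=\|u\|$, so each coefficient is at least $\Delta$. Finally, $\beta\ge1/\Delta$ for every $H$.

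*(c).* The convex set $\mathcal A$ contains a positive definite matrix. Let $J_*$ minimize $\operatorname{tr}J^{-1}$ over $\mathcal A$, with minimum $t$. First-order optimality gives $\operatorname{tr}(AJ_*^{-2})\le t$ for all $A\in\mathcal A$. Apply (a) to $J_*^{-1}$. Then $s^2\beta^2\le t$ and $sh\ge t/L$, so $h/\beta\ge\sqrt t/L$.

*(d).* The matrix $S=\mathbb EXX^\top$ satisfies $\operatorname{tr}(AS)\le1$ for all $A$. By (a), $s\beta^2\le1$, and so $\operatorname{tr}S\le Lh/\beta^2$. The dual unit ball is the convex hull of the vectors $v=A^{1/2}w$ with $A\in\mathcal A$ and $|w|\le1$. For these, $\langle v,X\rangle^2\le X^\top AX$. Convexity gives the $k$-th moment bound, and Hölder's inequality gives the last two bounds. ∎

*Corollary 1.2.* Suppose that $X\in H$ and that $\mathbb E|\langle u,X-\mu\rangle|^k\le\beta^{-k}$ for all unit $u$. Diagonalizing $\Pi_HA\Pi_H$ and applying Minkowski's inequality in $L_{k/2}$ shows that $X$ satisfies the moment condition of $\mathcal P$. This is the containment claimed before the corollary. Next, for every $H$,
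$$\frac{h^{(1+\theta)/2}}{\omega^{1-\theta}\beta^\theta}=\Big(\frac{h^{1/2+\theta}}\omega\Big)^{1-\theta}\Big(\frac{h^\theta}\beta\Big)^\theta\ge\frac{h^\theta}\beta,$$
where the inequality uses $\omega\le\sqrt h\beta$. Hence $\Gamma_{\rm all}\le\Gamma_{\rm cdp}\le\Gamma_{\rm pure}^{1-\theta}\Gamma_{\rm all}^\theta$. ∎

*Corollary 1.3.* The average of $O\Pi_HO^\top$ over the closure of the group is $(h/d)I$. By convexity, $\omega(H)\ge\frac hd\omega(\mathbb R^d)$ and $\beta(H)^2\ge\frac hd\beta(\mathbb R^d)^2$. So the four expressions in Section 2.2 are at most their values at $\mathbb R^d$ multiplied by $1$, $(h/d)^{\theta-1/2}$, $(h/d)^{\theta-1/2}$ and $(h/d)^{1/2}$, respectively. For unit directions, $\beta(\mathbb R^d)=1$ and $\omega(\mathbb R^d)=w$. ∎

### B.2 Proof of Lemma 3.1

Since $\ell$ is a norm on matrices, $\lambda\ell(M)=\max_{\ell^*(T)\le\lambda}\operatorname{tr}(T^\top M)$. The hypothesis therefore reads
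$$\max_{0\preceq U\preceq I}\ \min_{\ell^*(T)\le\lambda}\operatorname{tr}\big((J^{-1}-T^\top J^{-1/2})U\big)\le\eta .$$
By the minimax theorem, one $T$ works for all $U$. Let $Q$ be the positive part of the symmetric part of $J^{-1}-T^\top J^{-1/2}$. The maximum over $U$ equals $\operatorname{tr}Q$, so $\operatorname{tr}Q\le\eta$.

Evaluating the quadratic form at $y=J^{1/2}x$ gives
$$|x|^2\le\langle Ty,x\rangle+y^\top Qy\le\|x\|\,\|Ty\|_*+|Q^{1/2}y|^2.$$
By Fact A.2, $(\mathbb E\|Tg\|_*^2)^{1/2}\le\lambda':=CL\lambda$. Define
$$p(y)=\frac{\|Ty\|_*}{2\lambda'}+\frac{|Q^{1/2}y|}{2\sqrt\eta}.$$
Then $\mathbb E\,p(g)^2\le1$. The claim follows from $\sqrt{\|x\|\|Ty\|_*}\le\frac{\lambda'}{\sqrt\eta}\|x\|+\frac{\sqrt\eta}{\lambda'}\|Ty\|_*$. ∎

### B.3 Proof of Lemma 3.2

We may assume $S\ne0$. Let $J$ be a minimizer, let $\Psi$ be the minimum, and put $b=\ell(S^{1/2})$. The definition of $F_i$ gives
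$$F_i\preceq S,\qquad 4^iF_iJF_i\preceq F_i .$$
The gradient of $\Psi(S,\cdot)$ at $J$ is $-\Sigma$, where $\Sigma=\sum_i8^iF_i^2$. Optimality gives $\operatorname{tr}(J'\Sigma)\le\operatorname{tr}(J\Sigma)\le\Psi$ for all $J'\in\mathcal J$. Taking $J'=(J_*+A)/2$, we obtain
$$\operatorname{tr}(A\Sigma)\le2\Psi\qquad\text{for all }A\in\mathcal A .$$

The sum defining $\Psi$ has at most $L$ terms, so $2^i\operatorname{tr}F_i\ge\Psi/L$ for some $i$. Apply Lemma 2.2(a) to this $F_i$. Then $S\succeq s\Pi_H$ and $\Sigma\succeq8^is^2\Pi_H$, which gives
$$2^ish\ge\frac\Psi{L^2},\qquad \omega^2\le\frac{b^2}s,\qquad \beta^2\le\frac{2\Psi}{8^is^2}.$$
Since $2-2\theta=2/k$ and $\theta\ge1/2$,
$$\Gamma_{\rm cdp}^2\ge\frac{h^{1+\theta}}{\omega^{2-2\theta}\beta^{2\theta}}\ge\frac{(2^ish)^{1+\theta}\,2^{i(2\theta-1)}}{b^{2/k}(2\Psi)^\theta}\ge\frac{\Psi}{2L^4b^{2/k}}.\qquad∎$$

### B.4 Proof of Theorem 3.3

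Put $\nu=5L^4\Gamma_{\rm cdp}^2$, $\lambda=\nu\sigma^{1-2/k}$ and $\mathcal U=\{U:0\preceq U\preceq I\}$. To each $(J,U)\in\mathcal J\times\mathcal U$ assign the set
$$\operatorname*{argmin}_{J'\in\mathcal J}\Psi\big(J^{-1/2}U^2J^{-1/2},\,J'\big)\ \times\ \operatorname*{argmax}_{U'\in\mathcal U}\Big[\operatorname{tr}(J^{-1}U')-\lambda\ell(J^{-1/2}U')\Big].$$
The domain is compact and convex. Both objectives are jointly continuous. The first is convex in $J'$, and the second is concave in $U'$. The correspondence therefore has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $(J,U)$.

Let $S=J^{-1/2}U^2J^{-1/2}$ and $b=\ell(J^{-1/2}U)=\ell(S^{1/2})$. Then
$$F_i(S,J)=J^{-1/2}\,U^2(I+4^iU^2)^{-1}J^{-1/2}.$$
This identity is immediate for invertible $U$, and it extends to all $U$ by continuity.

For $u\in[0,1]$ we have
$$u\le d^{-2}+\frac52\sum_{i=0}^{\lceil2\log_2d\rceil}\frac{2^iu^2}{1+4^iu^2}.$$
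Indeed, if $u>d^{-2}$, then $2^iu\in(1/2,1]$ for some index $i$, and that summand is at least $2u/5$.

Apply this inequality to the eigenvalues of $U$. Since $J$ minimizes $\Psi(S,\cdot)$, Lemma 3.2 and (1) give
$$\operatorname{tr}(J^{-1}U)\le2L^2\Delta^2+\tfrac52\Psi(S,J)\le\nu+\nu b^{2/k}.$$
Because $k\ge2$, we have $(\sigma b)^{2/k}\le1+\sigma b$. It follows that
$$\operatorname{tr}(J^{-1}U)-\lambda b\le\eta:=2\nu\sigma^{-2/k}.$$
The matrix $U$ maximizes the left side, so the hypothesis of Lemma 3.1 holds. That lemma gives the theorem, because $\sqrt\eta=\sqrt{2\nu}\,\sigma^{\theta-1}$ and $\lambda/\sqrt\eta=\sqrt{\nu/2}\,\sigma^\theta$. ∎

### B.5 Proof of Lemma 3.4

Apply Lemma 2.2(a) to a nonzero $U\in\mathcal U$. Since $s\le1$ and $1/2+\theta\ge1$,
$$\Gamma_{\rm pure}\,\ell(U)\ge\Gamma_{\rm pure}\,s\omega\ge sh^{1/2+\theta}\ge(\operatorname{tr}U/L)^{1/2+\theta}.$$
Using $x\le1+x^{1/2+\theta}$ with $x=\operatorname{tr}U/(Lj)$, we get
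$$\operatorname{tr}U\le Lj+L\Gamma_{\rm pure}\,j^{1/2-\theta}\ell(U).$$
Lemma 3.1 with $J=I$ now gives
$$|x|\le a\|x\|+2\sqrt{Lj}\,p(x),\qquad a=CL^{3/2}\Gamma_{\rm pure}\,j^{-\theta},$$
where we may take $C\ge1$.

By Fact A.3, a subset of $K$ of Euclidean diameter at most $D$ splits into $e^{CLj}$ parts of $p$-diameter at most $D/(4\sqrt{Lj})$. Each part has Euclidean diameter at most $2a+D/2$. Start from $D=2\Delta\le2aj$ and repeat $\lceil\log_2(2j)\rceil$ times. The final parts have diameter at most $5a$. ∎

### B.6 Proof of Theorem 4.1

*Privacy.* On $E_l$, for $l\ge1$, we have $|J_l^{1/2}x|\le2\sqrt m\,\tau_l$. Rescale each released block so that its noise is standard. A record then contributes to at most one block, by a vector of norm at most $\varepsilon/2$. The joint sensitivity is at most $\varepsilon$.

*The two extreme regions.* Write $\mu_l=\mathbb E[X1_{E_l}]$ and $\Sigma_l=\mathbb E[XX^\top1_{E_l}]$. Since $\bar J\in\mathcal A$, the discarded region $\{|\bar J^{1/2}x|>N^{1/k}\}$ has probability at most $1/N$. By Lemma 2.2(d), it contributes bias at most $\Delta N^{-\theta}$. By (1) and $\tau_m\le N^{1/k}/(2d)$, the estimate $\hat\mu_0$ of $\mu_0$ has root mean square error at most $\sqrt{\operatorname{tr}\Sigma_0/n}+2L\Delta N^{-\theta}$.

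*One shell.* Fix $l\ge1$ and drop the index from $J,p,\sigma,\tau,Y$. The shell has probability at most $q:=\tau^{-k}=1/(\sigma N)$, so $\|\mu_l\|\le q^\theta$. Nothing below requires $q\le1$. Note that
$$\sigma q^\theta=\tau/N,\qquad\sigma^\theta q^\theta=N^{-\theta}.$$

Let $Z=J^{1/2}X1_{E_l}$ and $b=2\sqrt m\,\tau$, so that $|Z|\le b$. The matrix $M=\mathbb EZZ^\top$ has trace at most $b^2q$. Let $\Pi$ project onto its eigenvectors with eigenvalue above $b^2/n$. Then $\Pi$ has rank at most $nq$.

Let $\zeta$ be the sample mean of $Z$ minus $\mathbb EZ$. We treat one part of this sampling error as signal and the other as noise:
$$Y=J^{1/2}(\mu_l+\xi)+z,\qquad \xi=J^{-1/2}\Pi\zeta,\qquad z=(I-\Pi)\zeta+\frac{2b}Ng_l .$$
We need three estimates.

First, $\Pi M\Pi\preceq M$. Hence $\operatorname{Cov}\xi\preceq\Sigma_l/n$ and $\mathbb E|\xi|^2\le\operatorname{tr}\Sigma_l/n$.

Second, write $\xi=J^{-1/2}M^{1/2}w$ with $w=M^{-1/2}\Pi\zeta$, the inverse being taken on the range of $\Pi$. Then $\mathbb E|w|^2\le\operatorname{rank}(\Pi)/n\le q$. By Lemma 2.2(d),
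$$\langle v,\xi\rangle\le\sqrt{v^\top\Sigma_lv}\,|w|\le q^{1/2-1/k}\|v\|_*|w|.$$
Hence $\mathbb E\|\xi\|^2\le q^{2\theta}$.

Third, Facts A.4, A.1 and A.5 give
$$\mathbb E\,p\big((I-\Pi)\zeta\big)^2\le\frac{2\pi}{n^2}\,\mathbb E\lambda_{\max}\Big(\sum_i(I-\Pi)Z_iZ_i^\top(I-\Pi)\Big)\le\frac{CLb^2}{n^2}.$$
Since $n\ge N$ and $m\le L$, we obtain $(\mathbb E\,p(z)^2)^{1/2}\le CL\tau/N=CL\sigma q^\theta$.

Now put $x=\hat\mu_l-\mu_l-\xi$. The triangle inequality and the minimality of $\hat\mu_l$ give
$$\|x\|+p(J^{1/2}x)/\sigma\le2\big(\|\mu_l+\xi\|+p(z)/\sigma\big).$$
The right side has root mean square at most $CLq^\theta$. By Theorem 3.3, $(\mathbb E|x|^2)^{1/2}\le CL^4\Gamma_{\rm cdp}N^{-\theta}$.

*Summing.* There are at most $L$ shells. Also $\sum_{l=0}^m\sqrt{\operatorname{tr}\Sigma_l}\le\sqrt{(m+1)\mathbb E|X|^2}\le CL\Gamma_{\rm stat}$. Adding the errors proves the theorem. ∎

### B.7 Proof of Theorem 4.2

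Privacy follows by composition. For accuracy, define
$$|x|_i=\max_{v\in W_i}\langle v,x\rangle=\min_{x'}\big(a_i\|x'\|+|x-x'|\big).$$
Then $|\mu|_0\le\alpha$. Since $\Delta\le\Gamma_{\rm pure}\le a_T\le2\Gamma_{\rm pure}$, we also have $|\cdot|_T=|\cdot|$.

Let $D_i=\sup_{v\in W_i}|\hat m_i(v)-\langle v,\mu\rangle|$. The clipping bias is at most $a_i^k/c_i^{k-1}=\alpha$. We bound the fluctuation by Fact A.4, as in analyses of the trimmed mean [LM21]. This gives
$$\mathbb ED_i\le\alpha+4\Gamma_{\rm stat}\sqrt{L/n}.$$
The score of any $y$ in round $i$ is within $D_i$ of $|y-\mu|_i$.

Apply Lemma 3.4 with $j=(CTL^{3/2}\Gamma_{\rm pure}/a_i)^{1/\theta}\ge1$. Since $1/\theta\le2$, it gives $1+\ln|\mathcal N_i|=\tilde O(N2^{-i/\theta})$. The score has sensitivity $2c_i/n$. Thus the amount $G_i$ by which the chosen score exceeds the minimum satisfies
$$\mathbb EG_i\le\frac{4Tc_i}N\big(1+\ln|\mathcal N_i|\big)=\tilde O(\alpha).$$

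These bounds do not depend on $\alpha^*$. By Markov's inequality, we can fix $\alpha^*=\tilde O(\alpha+\Gamma_{\rm stat}/\sqrt n)$ so that, with probability at least $0.98$,
$$\alpha+\sum_i(2D_i+G_i)\le\alpha^*/2.\tag{2}$$

Let $e_i=|y_i-\mu|_i$, and suppose that $e_{i-1}\le\alpha^*$. Then $\mu-y_{i-1}$ is within Euclidean distance $e_{i-1}$ of $(\alpha^*/a_{i-1})K$. Some candidate in round $i$ is therefore within Euclidean distance $e_{i-1}+\alpha^*/(2T)$ of $\mu$. Consequently
$$e_i\le e_{i-1}+\frac{\alpha^*}{2T}+2D_i+G_i .$$
Under (2), induction gives $e_i\le\alpha^*$ for all $i$. In particular $|y_T-\mu|\le\alpha^*$. ∎

### B.8 Proof of Theorem 5.1

We use the averaging methods of [BDKU20] and [TCK+22], and prove the form that we need.

**Lemma B.1.** *There are private algorithms with the following guarantee. On any input $z_1,\dots,z_n$ of Euclidean diameter at most $1$, the output equals $\bar z+sg/N$ with probability at least $0.99$.*

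- *Under $\varepsilon^2$-CDP, $s=O(\sqrt{\log(2R)})$, provided that $N\ge C\sqrt d\log(2R)$ and all $|z_i|\le R$.*
- *Under $(\varepsilon,\delta)$-DP, $s=O(\sqrt{\log(2/\delta)})$, provided that $N\ge C\log(2/\delta)$.*

*Proof.* For CDP, let $T=\lceil\log_2(2R)\rceil$, $y_0=0$, $\rho_1=R$ and $\rho_{t+1}=\rho_t/2+1$. In round $t$, project the points onto the ball of radius $\rho_t$ around $y_{t-1}$. Let $y_t$ be their mean plus $2\rho_t\sqrt T\,g_t/N$, and output $y_T$. Privacy follows by composition.

With probability at least $0.99$ we have $\sum_t|g_t|^2\le100dT$. Each noise vector then has norm at most $\rho_t/2$, so by induction no projection moves any point. Finally, $\rho_T\le3$.

For approximate DP, let $f_i$ be the fraction of points within distance $1$ of $z_i$. Let $w_i=(3f_i-2)_+$ and $W=\sum_iw_i$, which has sensitivity at most $4$. If $W>0$ and $W+\mathrm{Lap}(8/\varepsilon)\ge3n/4$, output the weighted mean plus $sg/N$. Otherwise output $0$.

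Consider two neighboring inputs. If either has $W<n/4$, then each passes the test with probability at most $\delta$. Suppose instead that both have $W\ge n/4$. Any two points of positive weight, from either input, are within distance $1$ of a common unchanged point, and so are within distance $2$ of each other. The weights change by $O(1)$ in total, so the weighted means differ by $O(1/n)$. Privacy then follows from the Laplace and Gaussian mechanisms. On an input of diameter at most $1$, all weights equal $1$, and the test passes with probability at least $0.99$. ∎

Split the sample into $n'=\lfloor n/b\rfloor$ groups of size $b=\lceil8\ln(100n)\rceil$. Measure distances in the norm $|J_*^{1/2}\cdot|$. In each group, let $X^*$ be the first point that has more than half of the group within distance $4$. If there is no such point, take the first point $X_1$ of the group. Put $D=X_1-X^*$. The pairs $(D,X^*)$ are i.i.d. across groups, each record affects at most one pair, and
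$$\mu=\mathbb ED+\mathbb EX^* .$$

*The first mean.* For $A\in\mathcal A$ we have $|A^{1/2}D|\le2\max_i|A^{1/2}(X_i-\mu)|$, with the maximum taken over the group. Hence the law of $D/(2\sqrt b)$ is in $\mathcal Q$. Theorem 4.1 estimates $\mathbb ED$ with error $\tilde O(\Gamma_{\rm stat}/\sqrt n+\Gamma_{\rm cdp}N^{-\theta})$. We run it with parameter $\varepsilon/2$ for CDP, and with $c\varepsilon/\sqrt{\log(2/\delta)}$ for approximate DP.

*The second mean.* A sample is within distance $2$ of $\mu$ with probability at least $3/4$. By Hoeffding's inequality, with probability at least $0.99$ this holds for a majority in every group. Every $X^*$ is then within distance $6$ of $\mu$.

Apply Lemma B.1, with half the privacy budget, to the points $J_*^{1/2}X^*/12$, and transform back. The added noise has root mean square norm $\tilde O(\sqrt{\operatorname{tr}J_*^{-1}}/N)=\tilde O(\Gamma_{\rm lin}/N)$. Since $\mathbb E|X^*-\mu|^2\le bL\Gamma_{\rm stat}^2$, the sampling error is $\tilde O(\Gamma_{\rm stat}/\sqrt n)$. Markov's inequality and a union bound complete the proof. ∎

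### B.9 Proof of Theorem 5.2

Take a $1$-net of $RK$ in the norm $\|\cdot\|$, of size at most $(3R)^d$. Take also a $\frac12$-net $W$ of the dual unit ball, of size at most $5^d$. On the first $n'=\lfloor n/2\rfloor$ records, run the exponential mechanism over the first net, with the score
$$y\mapsto\max_{v\in W}\#\{i:|\langle v,X_i-y\rangle|>5\}.$$
This score has sensitivity $1$.

By Lemma 2.2(d), $\Pr[|\langle v,X-\mu\rangle|>4]\le1/16$ for each $v\in W$. Since $n'\ge Cd$, with probability at least $0.98$ this event occurs for at most $n'/4$ records, for every $v\in W$. The net point nearest to $\mu$ then has score at most $n'/4$. If $\|y-\mu\|>18$, then $|\langle v,y-\mu\rangle|>9$ for some $v\in W$, so $y$ has score at least $3n'/4$.

The mechanism therefore returns $y$ with $\|y-\mu\|\le18$, with overall probability at least $0.96$. In that case the law of $(X-y)/19$ is in $\mathcal Q$. Apply Theorem 4.2 to the remaining records. ∎

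### B.10 Proof of Theorem 6.1

It suffices to prove the bounds when the allowed failure probability is a sufficiently small universal constant. To see this, run the estimator on $O(1)$ disjoint samples, and return an output that lies within $2\alpha$ of a majority of the outputs. This preserves privacy, has error at most $3\alpha$ except with small constant probability, and changes $n$ by a constant factor.

*The prior.* All vectors in this proof lie in $H$. Let
$$\phi(z)=\max\{\|z\|/\omega,\ |z|/\sqrt h\}.$$
By Lemma 2.2(b), $\phi$ is $1$-Lipschitz. Also $\mathbb E\phi(g_H)^2\le2$, so $\Pr[\phi(g_H)\le2]\ge1/2$.

Let $\chi=\min\{1,(3-\phi)_+\}$, and let $\pi$ be the probability density proportional to $\chi(z)^2e^{-|z|^2/2}$. It is Lipschitz and supported on $\{\phi\le3\}$, and
$$\int\frac{|\nabla\pi|^2}\pi\le2\,\mathbb E\big|2\nabla\chi(g_H)-\chi(g_H)g_H\big|^2\le18h .$$

*The instances.* Choose $q\in(0,1]$ and $t>0$, with $t=1$ whenever $q<1$. Given $z\sim\pi$, let
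$$X_i=aB_i\,(tz+\sqrt\kappa\,g_i),\qquad a=\min\Big\{\frac{q^{-1/k}}{8\sqrt k\,\omega},\ \frac R{3qt\sqrt h}\Big\}.$$
Here the $B_i$ are Bernoulli$(q)$, the $g_i$ are standard Gaussian in $H$, and all are independent. The mean is $aqtz$, which has Euclidean norm at most $R$.

For $A\in\mathcal A$, Minkowski's inequality bounds the $L_k$ norm of $\sqrt\kappa\,|A^{1/2}g_i|$ by $\sqrt{\kappa k}\,\beta=\sqrt k\,\omega$. If $q=1$, this gives the moment condition directly. If $q<1$, the $L_k$ norm of $|A^{1/2}X_i|$ is at most $aq^{1/k}(3+\sqrt k)\omega\le1/2$, and centering at most doubles it. So every instance is in $\mathcal P$.

*Accuracy forces correlation.* Divide the estimate by $aqt$ and project it onto the ball of radius $3\sqrt h$ in $H$. Call the result $M$, and let $f(z)=\mathbb E[M\mid z]$. Differentiating the Gaussian densities gives
$$\operatorname{div}f(z)=\frac t{\sqrt\kappa}\sum_i\mathbb E\big[B_i\langle M,g_i\rangle\mid z\big].\tag{3}$$
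Integration by parts and the Cauchy–Schwarz inequality give
$$h-\mathbb E\operatorname{div}f(z)=\int\langle f(z)-z,\nabla\pi(z)\rangle\,dz\le\sqrt{18h\,\mathbb E|M-z|^2}.$$

Suppose that $\operatorname{div}f\le h/2$ everywhere. Then $\mathbb E|M-z|^2\ge h/72$. Since $|M-z|^2\le36h$, we have $|M-z|>\sqrt h/12$ with probability at least $1/5184$. On that event, the original estimate has error greater than
$$\frac{aqt\sqrt h}{12}=\min\Big\{\frac{r\,t\,q^\theta}{96\sqrt k},\ \frac R{36}\Big\}.\tag{4}$$
It remains to choose $q$ and $t$ so that $\operatorname{div}f\le h/2$.

*Without privacy.* Take $q=1$. By Cauchy–Schwarz, (3) is at most $3th\sqrt{n/\kappa}$. Setting $t=\frac16\sqrt{\kappa/n}$ in (4) proves the first claim.

*With privacy.* Condition on $z$ and on $B_i=1$. Let $M'$ be the output when $X_i$ is replaced by $0$. Put $S=\langle M,g_i\rangle$ and $S'=\langle M',g_i\rangle$. Since $M'$ is independent of $g_i$, we have $\mathbb ES'=0$ and $\mathbb ES'^2\le9h$.

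Under $\varepsilon^2$-CDP, the $\chi^2$ divergence of the law of $S$ from that of $S'$ is at most $e^{2\varepsilon^2}-1\le7\varepsilon^2$. Hence $\mathbb ES\le8\varepsilon\sqrt h$.

Under $(\varepsilon,\delta)$-DP, condition also on the data. Then $S$ and $S'$ are bounded in absolute value by $3\sqrt h\,|g_i|$. Applying the definition of privacy to their positive and negative parts, and then averaging, gives
$$\mathbb ES\le\mathbb ES'+(e^\varepsilon-1)\mathbb E|S'|+6\delta\sqrt h\,\mathbb E|g_i|\le12\varepsilon\sqrt h .$$

In both cases (3) is at most $12Nqt\sqrt{h/\kappa}$. Let $x=\sqrt{h\kappa}/(24N)$, and take $q=\min(1,x)$ and $t=\max(1,x)$. Then $\operatorname{div}f\le h/2$ and $tq^\theta=\max(x^\theta,x)$. Now (4) proves the second claim. ∎

### B.11 Proof of Theorem 6.2

The set $\{z\in H:\phi(z)\le2\}$ has Gaussian measure at least $1/2$. A Euclidean ball of radius $\sqrt h/100$ has Gaussian measure at most $(\sqrt e/100)^h\le60^{-h}$. The set therefore contains at least $e^{3h}$ points at mutual distance at least $\sqrt h/100$.

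For each such point $z$, let $X=aBz$, where
$$B\sim\text{Bernoulli}(q),\qquad q=\min\Big\{1,\frac hN\Big\},\qquad a=\min\Big\{\frac{q^{-1/k}}{4\omega},\ \frac R{2q\sqrt h}\Big\}.$$
These distributions lie in $\mathcal P$, and their means are at mutual distance at least $\min\{rq^\theta/400,\ R/200\}$.

Couple any two of them by using the same Bernoulli variables. The datasets then differ in $nq$ records on average. By convexity, the KL divergence between the output laws is at most $Nq\le h$. By Fano's inequality, any rule for identifying $z$ fails with probability at least $1-(h+\ln2)/(3h)>0.4$. So $\alpha$ is at least half the minimum distance between the means, which proves the first claim.

For the second claim, take point masses at $e^{3d}$ or more points of the Euclidean ball of radius $R$, at mutual distance at least $R/21$. These all lie in $\mathcal P$. The KL divergences between output laws are at most $N\le d$ under pure DP, and at most $N^2\le d$ under CDP. The same application of Fano's inequality gives $\alpha\ge R/42$. ∎
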